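# Sharp Complexity of Randomized Parallel Methods for Regularized Convex Quadratic Functions with o(d) Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a convex quadratic function on $\mathbb R^d$ regularized by the $p$-th power of the Euclidean norm, $p>2$. We allow first-order methods to be randomized and to make many queries in each of $N$ rounds. When $N\to\infty$ and the total number of queries is $o(d)$, we show that the best worst-case functional residual is asymptotic to an explicit constant times $N^{-2p/(p-2)}$. The lower bound holds with probability tending to one. It is attained by the Krylov subspace method, which is deterministic and makes one query per round. Thus, in this regime, randomization and parallelism do not improve even the leading constant. Some bound on the number of queries is necessary, since $d+1$ of them determine the objective.

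## 1 Introduction

For $p>2$ and $s>0$, we consider the problem

$$\min_{x\in\mathbb R^d}\Big[f(x):=\tfrac12\langle Ax,x\rangle-\langle b,x\rangle+\tfrac sp\|x\|^p\Big],\qquad 0\preceq A=A^\top\preceq LI,\quad b\in\mathbb R^d.\tag1$$

For $p=3$, this is the subproblem of the cubic Newton method [6]. Throughout, $\gamma:=p/(p-2)$.

The fast gradient method solves (1) at the rate $O(N^{-2\gamma})$ [5]. Berg Thomsen and Doikov [1, 2] proved that every deterministic sequential method with $N\le(d-1)/2$ has residual $\Omega\big([L/(s^{2/p}N^2)]^\gamma\big)$ on some instance. Their instance depends on the method, so the argument does not cover randomization. It also leaves the constant open: for $p=3$, the computation in [2] gives a constant below $10^{-14}$.

**Contributions.** Let $\mathbf K(k):=\int_0^{\pi/2}(1-k^2\sin^2t)^{-1/2}dt$, and put

$$c_p:=\frac1{2\gamma}\sup_{0<k<1}\Big(\frac{\mathbf K(k)}2\Big)^{2\gamma}(1-k^{2\gamma}),\qquad \Delta_N:=c_p\Big[\frac{L}{s^{2/p}N^2}\Big]^{\gamma}.\tag2$$

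Numerically, $c_3\approx0.23$ and $c_4\approx0.15$.

(i) Our main result, proved in Section 3.4, is the following.

> **Theorem.** For every $p>2$ and $\varepsilon\in(0,1)$ there is $\delta>0$ with the following property. Let $L,s>0$, and consider any randomized first-order method that makes $Q\le\delta d$ queries in $N\ge1/\delta$ rounds. Then there is a function (1) with $\lambda_{\max}(A)=L$ for which, with probability at least $1-\varepsilon$,
> $$f(x_N)-f_\star\ \ge\ (1-\varepsilon)\Delta_N .$$

(ii) The constant $c_p$ cannot be increased. In every dimension, the Krylov subspace method has residual at most $(1+o(1))\Delta_N$ after $N$ sequential queries (Section 2).

(iii) The hard instances have dimension *linear* in the number of queries. They are built from one random unitary matrix $U$ and an auxiliary space whose dimension does not depend on $N$. The main lemma shows that $N$ rounds of products with $U$ and $U^*$, few in total compared with the dimension, reveal almost nothing about smooth combinations of the vectors $U^tg$, $t>N$, for a fixed vector $g$.

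Our $\delta$ is not explicit. In particular, the theorem says nothing about the part $\delta d<N\le(d-1)/2$ of the range treated in [1].

**Related work.** The proof in [1] uses Nemirovski's resisting oracle [4]. A bound of the same order for non-quadratic objectives appears in [3]. Krylov subspace solutions are computed by the Lanczos method [7]. Carmon and Duchi [8] analyzed them up to numerical constants for the trust-region and cubic problems. Their lower bounds extend to deterministic methods when $d>2N$.

Randomized lower bounds have been developed for unregularized quadratics, starting with [9]. One approach reduces an adaptive method to a block Krylov method [11]. It gives the complexity of linear systems within a factor of about four in sufficiently large polynomial dimension [12], and up to a constant factor in dimension $O(N^2)$ [13]. For parallel methods, [14, Lemma A.9] gives the correct order in dimension $O(QN)$. Linear dimension is reached in [10], with logarithmic losses, and in [15], up to a constant factor at constant accuracy. To our knowledge, none of the existing randomized bounds gives the leading constant for (1).

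We borrow several tools. Conditioning a random matrix on adaptive products is the technique of [10, 12]. The contraction in the proof of Lemma 6 is essentially the characteristic function of a partial isometry [18]. The auxiliary space is a finite approximate version of Feynman's clock [19]. The polynomial in Lemma 1 is Zolotarev's [16].

**Notation.** We write $\operatorname{sn},\operatorname{cn},\operatorname{dn}$ and $\operatorname{sc}=\operatorname{sn}/\operatorname{cn}$ for the Jacobi functions of modulus $k$, and set $k':=\sqrt{1-k^2}$, $\mathbf K:=\mathbf K(k)$, $\mathbf K':=\mathbf K(k')$. On complex spaces, $\langle x,y\rangle:=x^*y$. The orthogonal projection onto $\mathcal D$ is $\Pi_{\mathcal D}$, and $\|\cdot\|_F$ is the Frobenius norm. For a random vector, $\|X\|_{\mathbb E}:=(\mathbb E\|X\|^2)^{1/2}$.

## 2 Convergence of the Krylov Subspace Method

Let $\bar x_M$ minimize $f$ over $\mathcal E_M:=\operatorname{span}\{b,Ab,\dots,A^{M-1}b\}$. A query at the origin gives $b$, and each further query gives one product with $A$. Hence $\bar x_{N-1}$ can be computed with $N$ sequential queries.

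### 2.1 Main Inequalities

For $t\ge0$, set

$$F_t(x):=\tfrac12\langle(A+tI)x,x\rangle-\langle b,x\rangle,\qquad\varphi(t):=\frac{s^{1-\gamma}t^\gamma}{2\gamma}.$$

By Young's inequality,

$$f(x)\ge F_t(x)-\varphi(t),\qquad\text{with equality if }t=s\|x\|^{p-2}.\tag3$$

Fix $M\ge1$ and $m:=2M+1$. For $0<k<1$, define

$$u_0:=\frac{\mathbf K}m,\qquad y:=\operatorname{sc}u_0,\qquad\nu:=Ly^2,\qquad\mu:=\frac{Lk^2y^2}{1+k'^2y^2}<\nu .$$

We have $\operatorname{sc}'=\sqrt{(1+\operatorname{sc}^2)(1+k'^2\operatorname{sc}^2)}$ and $\operatorname{sc}(\mathbf K/2)=k'^{-1/2}$. Therefore

$$k'y^2\le1,\qquad\sinh u_0\le y\le\sinh(\sqrt2\,u_0).\tag4$$

In particular, the continuous function $k\mapsto\mu$ takes every value in $(0,\infty)$.

**Lemma 1.** *There is a real polynomial $R$ of degree $M$ such that $R(-\mu)=1$ and $(\lambda+\nu)R(\lambda)^2\le\nu-\mu$ for $\lambda\in[0,L]$.*

*Proof.* We use the following properties of Jacobi's theta functions $H$ and $\Theta$ [16]. The function $H$ is entire, odd, real on $\mathbb R$ and positive on $(0,2\mathbf K)$. Its zeros are simple and form the lattice $2\mathbf K\mathbb Z+2i\mathbf K'\mathbb Z$. The function $\Theta$ is even, $2\mathbf K$-periodic and positive on $\mathbb R$. For some $C_1,C_2>0$,

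$$H(u+2\mathbf K)=-H(u),\quad H(u+2i\mathbf K')=-C_1e^{-i\pi u/\mathbf K}H(u),\quad H(u+i\mathbf K')=iC_2e^{-i\pi u/(2\mathbf K)}\Theta(u).$$

Put

$$\lambda(u):=\frac{L\operatorname{sn}^2u_0}{\operatorname{sn}^2u_0-\operatorname{sn}^2u},\qquad\Omega(u):=\frac{H(u_0+u)}{H(u_0-u)}.$$

Then $\Omega(-u)=1/\Omega(u)$, $\Omega(u+2\mathbf K)=\Omega(u)$ and $\Omega(u+2i\mathbf K')=e^{-2\pi i/m}\Omega(u)$. So $\frac12(\Omega^m+\Omega^{-m})$ is an even elliptic function whose only poles, modulo periods, are $\pm u_0$, of order $m$. It therefore equals $Z(\lambda(u))$ for a polynomial $Z$ of degree $m$.

For $x\in(0,2\mathbf K)$, consider the increment of $\arg H(x+it)$ over $0\le t\le\mathbf K'$. It is continuous in $x$ and congruent to $\frac\pi2(1-x/\mathbf K)$ modulo $2\pi$. It vanishes at $x=\mathbf K$, where $H(\mathbf K+it)$ is real and nonzero. Hence it equals $\frac\pi2(1-x/\mathbf K)$.

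As $t$ goes from $0$ to $\mathbf K'$, the value $\lambda(it)$ decreases from $L$ to $0$. Moreover, $Z(\lambda(it))=\cos\big(2m\arg H(u_0+it)\big)$, and the argument of this cosine goes from $0$ to $2\pi M$. Thus $Z$ is real, $|Z|\le1$ on $[0,L]$, and $1+Z$ has $M$ distinct double zeros $z_j\in(0,L)$.

Next, $\lambda(\mathbf K)=-\nu$ and $\Omega(\mathbf K)=-1$, so $Z(-\nu)=-1$. Also, $\lambda(\mathbf K+i\mathbf K')=-\mu$ and $\Omega(\mathbf K+i\mathbf K')=-e^{-i\pi/m}$, so $Z(-\mu)=1$. We have found all zeros of $1+Z$. With $R(\lambda):=\prod_j\frac{z_j-\lambda}{z_j+\mu}$, we obtain $(\lambda+\nu)R^2=\frac{\nu-\mu}2(1+Z)$, which proves the claim. ∎

**Lemma 2.** *For every function (1), $f(\bar x_M)-f_\star\le\sup_{0<k<1}[\varphi(\nu)-\varphi(\mu)]$.*

*Proof.* We may assume $b\ne0$, so that $\bar x_M\ne0$. Choose $k$ with $\mu=s\|\bar x_M\|^{p-2}$. Since $\nabla f(\bar x_M)=\nabla F_\mu(\bar x_M)$, the point $\bar x_M$ also minimizes $F_\mu$ over $\mathcal E_M$.

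The polynomial $P:=(1-R)/(\lambda+\mu)$ has degree $M-1$. By Lemma 1, on $[0,L]$,

$$(\lambda+\mu)P^2-2P=\frac{R^2-1}{\lambda+\mu}\le-\frac1{\lambda+\nu}.$$

Hence $F_\mu(P(A)b)\le\min F_\nu$. Applying (3) twice gives

$$f(\bar x_M)=F_\mu(\bar x_M)-\varphi(\mu)\le\min F_\nu-\varphi(\mu)\le f_\star+\varphi(\nu)-\varphi(\mu).\qquad∎$$

### 2.2 Convergence Rate

**Theorem 3.** *For every function (1), $f(\bar x_{N-1})-f_\star\le(1+o(1))\Delta_N$ as $N\to\infty$, where $o(1)$ depends only on $p$ and $N$.*

*Proof.* With $m=2N-1$, we have

$$\varphi(\nu)-\varphi(\mu)=\frac1{2\gamma}\Big[\frac L{s^{2/p}m^2}\Big]^\gamma\Gamma_m(k),\qquad\Gamma_m(k):=(my)^{2\gamma}\big(1-(\mu/\nu)^\gamma\big).$$

As $m\to\infty$, $\Gamma_m(k)\to\mathbf K^{2\gamma}(1-k^{2\gamma})$ uniformly for $k$ bounded away from $1$. Since $1-\mu/\nu\le k'^2(1+y^2)$, inequality (4) gives

$$\Gamma_m(k)\le\gamma k'^2(\sqrt2\,\mathbf K)^{2\gamma}e^{2\sqrt2(\gamma+1)\mathbf K/m}.$$

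As $k\to1$, we have $k'\sim4e^{-\mathbf K}$. So this bound tends to zero uniformly in $m\ge2\sqrt2(\gamma+1)$. Thus $\sup_k\Gamma_m(k)\to\sup_k\mathbf K^{2\gamma}(1-k^{2\gamma})$, and Lemma 2 finishes the proof. ∎

## 3 Lower Bounds for Randomized Parallel Methods

### 3.1 Definition of the Methods

Fix batch sizes $Q_1,\dots,Q_N\ge1$ with sum $Q$. In round $j$, a method selects $Q_j$ points and receives $\{f(x),\nabla f(x)\}$ at each of them. After round $N$, it outputs $x_N$. The selected points and the output are arbitrary measurable functions of the earlier answers and a random seed. The method knows $p$, $s$, $L$ and $d$. Taking $Q_j\equiv1$ and no seed gives the model of [1].

### 3.2 Products with a Random Unitary Matrix

Let $U$ be a Haar-distributed unitary matrix on $\mathbb C^n$, and let $g$ be a fixed unit vector. Since $e^{i\phi}U$ has the same law as $U$, entries of different powers of $U$ are orthogonal random variables.

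It is known that $\mathbb E|\operatorname{tr}U^t|^2=\min\{|t|,n\}$ for $t\ne0$ [17]. By invariance, we may average over $g$ on the unit sphere, which gives

$$\mathbb E|\operatorname{tr}U^t|^2\le n,\qquad\mathbb E|\langle g,U^tg\rangle|^2=\frac{\mathbb E|\operatorname{tr}U^t|^2+n}{n(n+1)}\le\frac2n\qquad(t\ne0).\tag5$$

For a summable sequence $c=(c_t)_{t\in\mathbb Z}$ in a finite-dimensional Hilbert space, put $\Phi c:=\sum_tU^tg\otimes c_t$.

**Lemma 4.** *The variable $\langle\Phi c,\Phi c'\rangle$ has mean $\langle c,c'\rangle$ and variance at most $\frac2n\|c\|_{\ell^1}^2\|c'\|_{\ell^2}^2$.*

*Proof.* It equals $\sum_j\langle g,U^jg\rangle\sum_t\langle c_t,c'_{t+j}\rangle$, and the terms for different $j$ are orthogonal. Apply (5) and Young's convolution inequality. ∎

**Lemma 5.** *Let $\xi$ be uniform on the unit sphere of $\mathbb C^l$, $l\ge3$. For any matrix $C$ and any vector $u$ with $\|u\|<1$,*

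$$\mathbb E\frac{\|C\xi\|^2}{|1-\langle u,\xi\rangle|^2}\le\frac{\|C\|_F^2}{l-2}.$$

*Proof.* Expand the geometric series and average over the phase of $\xi$. The left-hand side becomes $\sum_{j\ge0}\mathbb E\|C\xi\|^2|\langle u,\xi\rangle|^{2j}$. By Hölder's inequality, applied to each row of $C$, the $j$-th term is at most $\|C\|_F^2\,\mathbb E|\xi_1|^{2j+2}$. Finally, $|\xi_1|^2\sim\mathrm{Beta}(1,l-1)$, so $\mathbb E\frac{|\xi_1|^2}{1-|\xi_1|^2}=\frac1{l-2}$. ∎

Now consider a deterministic procedure with $N$ rounds. In round $j$, it selects at most $q_j$ vectors from the earlier answers, and receives the product of each with $U$ or with $U^*$, as it chooses. Let $\mathcal F$ be the $\sigma$-field generated by all answers, and put $q:=N+\sum_jq_j$.

**Lemma 6 (Main Lemma).** *Let $2^{-1/2}\le z<1$. Suppose that $q+2\le n/2$ and $\theta:=\frac1{n(1-z^2)}\le\frac18$. Then*

$$(1-z^2)\,\Big\|\,\mathbb E\Big[\sum_{t>N}z^tU^tg\,\Big|\,\mathcal F\Big]\Big\|_{\mathbb E}^2\le\frac{4(q+1)}n+16\sqrt\theta .$$

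*Proof.* Additional information can only increase the left-hand side. So in round $j$ we also multiply $U$ by $U^{j-1}g$. There are now at most $q$ products, and $g,Ug,\dots,U^Ng$ are known at the end.

*Step 1: conditional means.* At any stage, $U$ is known on a subspace $\mathcal D$, spanned by the vectors multiplied by $U$ and by the answers to products with $U^*$. Put $\mathcal R:=U\mathcal D$ and $V:=U\Pi_{\mathcal D}$.

Given the past, $U$ restricts to a uniformly distributed isometry $\mathcal D^\perp\to\mathcal R^\perp$. This follows by induction from the invariance of Haar measure: conditioning a uniform isometry on the image or preimage of one vector leaves it uniform on the orthogonal complement.

In particular, $V+e^{i\phi}(U-V)$ has the same conditional law as $U$. Averaging over $\phi$ shows that the conditional mean of $U^t$ is $V^t$ for $t\ge0$. Hence $G:=(I-zV)^{-1}$ is the conditional mean of $(I-zU)^{-1}$. Define

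$$Y:=(I-zU)^{-1}g,\qquad\hat Y:=Gg,\qquad r:=\Pi_{\mathcal D^\perp}\hat Y,\qquad\rho:=\mathbb E\|r\|^2.$$

Then $\hat Y$ is a martingale with initial value $g$.

*Step 2: identities and moments.* For every $x$, taking squared norms in $Gx-x=zVGx$ gives

$$(1-z^2)\|Gx\|^2+z^2\|\Pi_{\mathcal D^\perp}Gx\|^2=2\operatorname{Re}\langle x,Gx\rangle-\|x\|^2.\tag6$$

With $x=g$, we obtain

$$(1-z^2)\,\mathbb E\|\hat Y\|^2+z^2\rho=1.\tag7$$

Thus $\rho$ starts at $1$. A step from $\hat Y$ to $\hat Y_+$ decreases it by $\frac{1-z^2}{z^2}\,\mathbb E\|\hat Y_+-\hat Y\|^2$.

For a unit vector $x\perp\mathcal R$, we have $\langle x,Gx\rangle=1$, and so $\|Gx\|\ge1$. Then (6) yields

$$\|Gx\|^2\le\frac1{1-z^2},\qquad\|\Pi_{\mathcal D^\perp}Gx\|\le1.\tag8$$

Next, $\|G\Pi_{\mathcal R}\|_F=\|GV\|_F=z^{-1}\|G-I\|_F$. Therefore

$$\|G\Pi_{\mathcal R^\perp}\|_F^2\le\|G\|_F^2-\|G-I\|_F^2=n+2\operatorname{Re}\operatorname{tr}(G-I).$$

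By Jensen's inequality and (5),

$$\|\operatorname{tr}(G-I)\|_{\mathbb E}\le n\sqrt\theta,\qquad\|\langle g,\hat Y-g\rangle\|_{\mathbb E}\le\sqrt{2\theta}.$$

By (6), $z^2\|r\|^2\le1+2|\langle g,\hat Y-g\rangle|$, so $(\mathbb E\|r\|^4)^{1/2}\le4$. The Cauchy–Schwarz inequality now gives

$$\mathbb E\big[\|r\|^2\|G\Pi_{\mathcal R^\perp}\|_F^2\big]\le n(\rho+8\sqrt\theta).\tag9$$

*Step 3: one round.* Suppose we learn that $Ue=e'$ for unit vectors $e\perp\mathcal D$ and $e'\perp\mathcal R$. By the Sherman–Morrison formula,

$$\hat Y_+-\hat Y=\frac{z\langle e,r\rangle}{1-z\langle e,Ge'\rangle}\,Ge'.\tag{10}$$

Put $\kappa:=n/(n-q-2)\le2$.

We first process the products with $U$. They reveal $U$ on a subspace $X\subseteq\mathcal D^\perp$. Revealing $U$ on $X\cap r^\perp$ changes neither $\hat Y$ nor $r$, and at most one direction $e$ then remains. For this direction, $e'$ is uniform on the sphere of $\mathcal R^\perp$. By (8), Lemma 5 applies to (10). Together with (9), it shows that the whole batch decreases $\rho$ by at most

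$$(1-z^2)\,\kappa\,(\rho+8\sqrt\theta).$$

We then process the products with $U^*$ one at a time. Now $e'$ is fixed and $e$ is uniform on the sphere of $\mathcal D^\perp$. By (8), (10) and Lemma 5, each of them decreases $\rho$ by at most $\kappa\rho/n\le\kappa/n$.

If $\rho_j$ is the value after round $j$, then, using $\rho_{j-1}\le1$,

$$\rho_j\ge z^2\rho_{j-1}-(1-z^2)(\kappa-1+8\kappa\sqrt\theta)-\kappa q_j/n .$$

Since $\kappa-1\le2(q+2)/n$, iterating gives

$$z^{2N}-\rho_N\le\frac{4(q+1)}n+16\sqrt\theta .$$

*Step 4: the tail.* Let $Y':=\sum_{t>N}z^tU^tg$. At the end, $Y-Y'$ is known, so $Y'-\mathbb E[Y'|\mathcal F]=Y-\hat Y$. We have $\mathbb E\|Y\|^2=1/(1-z^2)$ and $\mathbb E\|Y'\|^2=z^{2N+2}/(1-z^2)$. By (7), $\mathbb E\|Y-\hat Y\|^2=z^2\rho_N/(1-z^2)$. Hence

$$(1-z^2)\,\|\mathbb E[Y'|\mathcal F]\|_{\mathbb E}^2=z^2(z^{2N}-\rho_N).\qquad∎$$

**Corollary 7.** *Fix $\ell>0$ and a continuous function $c:[\ell,\infty)\to\mathbb C$ with bounded support. Put $h:=\ell/N$. As $N\to\infty$ and $q/n\to0$, uniformly over procedures,*

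$$\Big\|\,\mathbb E\Big[\sqrt h\sum_{t>N}c(th)\,U^tg\,\Big|\,\mathcal F\Big]\Big\|_{\mathbb E}\to0.$$

*Proof.* For $c(\tau)=e^{-j\tau}$ with fixed $j\ge1$, this is Lemma 6 with $z=e^{-jh}$. Indeed, $h/(1-z^2)\to1/(2j)$, and $\theta=O(N/n)\to0$ because $N\le q$.

For the given $c$ and any $\epsilon>0$, apply the Weierstrass theorem to $e^\tau c(\tau)$ as a function of $e^{-\tau}$. It gives a finite combination of these exponentials that differs from $c$ by at most $\epsilon e^{-\tau}$. By Lemma 4, the remainder has squared norm at most $\epsilon^2h\sum_{t\ge1}e^{-2th}\le\epsilon^2$. ∎

### 3.3 Problem Parametrization

Our matrix will imitate $B^*B$ for a differential operator $B=\frac d{d\tau}+a(\tau)$. We first choose $a$, together with two test functions. The function $v$ will give a point with a small objective value, and $w$ will bound from below the values that a method can reach.

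**Lemma 8.** *Let $0<k<1$ and $0<\ell<\mathbf K$. There are real functions $a\in C(\mathbb R)$, $v\in C^\infty(\mathbb R)$ and $w\in C^\infty[0,\infty)$, with bounded supports and $v(0)=w(0)=1$, such that*

$$\Big[\int_{\mathbb R}\big((v'+av)^2+v^2\big)\Big]\cdot\Big[\int_0^\infty w^2+\frac1{k^2}\int_0^\ell(w'-aw)^2\Big]<1.\tag{11}$$

*Proof.* Fix $\tau_0\in(\ell,\mathbf K)$. For $\tau\in[0,\ell]$, evaluate the Jacobi functions at $\tau_0-\tau$ and put

$$\omega_1:=\frac{\operatorname{sn}\operatorname{dn}}{\operatorname{cn}}>0,\qquad\omega_2:=\frac{\operatorname{sn}\operatorname{cn}}{\operatorname{dn}}>0.$$

Then

$$\omega_1-\frac1{\omega_2}=k^2\omega_2-\frac1{\omega_1}=-\frac{\operatorname{cn}\operatorname{dn}}{\operatorname{sn}}=\tfrac12(\ln\omega_1\omega_2)'.$$

Consequently, if we define $a$ on $[0,\ell]$ by the first of the equations

$$\omega_1'=2a\omega_1+\omega_1^2-1,\qquad\omega_2'=-2a\omega_2+k^2\omega_2^2-1,$$

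then the second also holds.

Let $v'=-(a+\omega_1)v$ and $w'=(a-k^2\omega_2)w$, with $v(0)=w(0)=1$. Differentiating, we find

$$-(\omega_1v^2)'=(v'+av)^2+v^2,\qquad-(\omega_2w^2)'=w^2+k^{-2}(w'-aw)^2.$$

So the contributions of $[0,\ell]$ to the two brackets in (11) are at most $\omega_1(0)$ and $\omega_2(0)$. Their product is $\operatorname{sn}^2\tau_0<1$.

Set $a:=\Lambda$ on $(\ell,\infty)$ and $a:=-\Lambda$ on $(-\infty,0)$. Extend $v$ continuously by $v'+av=0$, and put $w(\tau):=w(\ell)e^{-\Lambda(\tau-\ell)}$ for $\tau>\ell$. Each bracket increases by $O(1/\Lambda)$, so (11) holds for large $\Lambda$.

The inequality is strict. We can therefore replace $v$ and $w$ by smooth functions with bounded support that are close to them in the Sobolev space $H^1$ and equal $1$ at zero. We then replace $a$ by a continuous function with bounded support that is close to it in $L^2$ on these supports. ∎

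Fix $T$ such that all three supports lie in $(-T,T)$.

**Lemma 9.** *For every $\eta>0$ there are a finite-dimensional complex Hilbert space $\mathcal H$, a continuous unitary group $(W_\tau)_{\tau\in\mathbb R}$ on it, a Hermitian operator $\hat a$ with $\|\hat a\|\le\|a\|_\infty$, and a unit vector $\chi$, such that $\chi(\tau):=W_\tau\chi$ satisfies*

$$\|\hat a\chi(\tau)-a(\tau)\chi(\tau)\|\le\eta\qquad(|\tau|\le T).$$

*Proof.* Regard $a$ as a continuous function on the circle of length $2T$. Let $\mathcal H$ consist of the trigonometric polynomials of degree at most $l$, with the $L^2$ norm. Let $W_\tau$ be translation by $\tau$, and let $\hat a$ be multiplication by $a$ followed by projection onto $\mathcal H$.

Take for $\chi$ the normalized Dirichlet kernel, so that $|\chi|^2$ is a Fejér kernel. The squared error is at most $\int|a(\tau+\sigma)-a(\tau)|^2|\chi(\sigma)|^2d\sigma$. This tends to zero uniformly in $\tau$ as $l\to\infty$. ∎

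With $L^2$ norms, define

$$\mathcal I_1:=\big(\|v'+av\|+\eta\|v\|\big)^2+\|v\|^2,\qquad\mathcal I_2:=\|w\|^2+k^{-2}\big(\|w'-aw\|_{L^2(0,\ell)}+\eta\|w\|\big)^2.$$

By (11), we can fix $\eta>0$ such that $\mathcal I_1\mathcal I_2<1$. Put

$$J:=\dim\mathcal H,\qquad\alpha:=1/\|v\|,\qquad\beta:=\alpha\mathcal I_1.$$

All these objects depend only on $k$ and $\ell$.

**The random instance.** Let $n:=\lfloor(d-1)/(2J)\rfloor$ and $h:=\ell/N$. On $\mathbb C^n\otimes\mathcal H$, define

$$S:=U\otimes W_h,\qquad B:=\frac{I-S}h+I\otimes\hat a,\qquad g_t:=U^tg\otimes\chi(th).$$

Note that $Sg_t=g_{t+1}$. We identify this space with $\mathbb R^{2nJ}$ through the inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$, and put

$$\tilde f(x):=\tfrac12\|Bx\|^2-\frac\beta{\sqrt h}\operatorname{Re}\langle g_0,x\rangle+\tfrac1p\|x\|^p .$$

To obtain a function of the form (1), set

$$\sigma:=\frac L{(2/h+\|a\|_\infty)^2},\qquad\varrho:=\Big(\frac\sigma s\Big)^{1/(p-2)},\qquad f(x):=\sigma\varrho^2\tilde f(x/\varrho).$$

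Its matrix is $A=\sigma B^*B\preceq LI$, its vector $b$ is deterministic, and

$$\sigma\varrho^2=s^{1-\gamma}\sigma^\gamma=(1+O(h))\Big(\frac\ell2\Big)^{2\gamma}\Big[\frac L{s^{2/p}N^2}\Big]^\gamma.\tag{12}$$

On the remaining $d-2nJ\ge1$ coordinates, take $A=LI$ and $b=0$. Then $\lambda_{\max}(A)=L$. Setting these coordinates to zero never increases $f$, and they carry no information about $U$. We ignore them from now on.

Since $S^*S=I$, we have

$$B^*B=I\otimes C_0+U\otimes C_1+U^*\otimes C_1^*$$

with deterministic $C_0$ and $C_1$. Hence a round of $Q_j$ queries to $f$ can be answered by *one* round of $2JQ_j$ products with $U$ and $U^*$.

### 3.4 Lower Bound

**Theorem 10.** *For every $p>2$ and $\varepsilon\in(0,1)$ there is $\delta>0$ with the following property. Let $L,s>0$, $N\ge1/\delta$ and $Q\le\delta d$. There is a distribution on functions (1) with $\lambda_{\max}(A)=L$ under which every randomized method with $N$ rounds and $Q$ queries satisfies*

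$$\mathbb E[f(x_N)-f_\star]\ge(1-\varepsilon)\Delta_N.$$

*Proof.* Fix $k$ and $\ell<\mathbf K(k)$, and take the random instance above. Here $o(1)$ refers to $N\to\infty$ and $Q/d\to0$, uniformly over methods, $L$ and $s$.

We condition on the seed. The method then becomes a procedure as in Section 3.2, with $q=N+2JQ$. Since $J$ is fixed and $N\le Q$, we have $q/n\to0$. The rescaled output $\hat x:=x_N/\varrho$ is $\mathcal F$-measurable.

*The optimal value.* Let $x^\circ:=\alpha\sqrt h\sum_tv(th)g_t$. Then $Bx^\circ=\Phi c$, where

$$c_t=\alpha\sqrt h\,\Big[\frac{v(th)-v(th-h)}h\,\chi(th)+v(th)\,\hat a\chi(th)\Big].$$

By Lemma 9 and convergence of Riemann sums, $\|c\|_{\ell^2}^2\le\alpha^2\mathcal I_1-1+o(1)$.

The coefficient sequences of $x^\circ$, $Bx^\circ$ and $h^{-1/2}g_0$ have $\ell^1$ norms $O(\sqrt N)$. The first two have bounded $\ell^2$ norms. By Lemma 4, the variables

$$\|Bx^\circ\|^2,\qquad h^{-1/2}\langle g_0,x^\circ\rangle,\qquad\|x^\circ\|^2$$

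have variances $O(N/n)=o(1)$. Their means are $\|c\|^2_{\ell^2}$, $\alpha$ and $1+o(1)$, respectively.

Since $\frac1p=\frac12-\frac1{2\gamma}$, with probability $1-o(1)$ we have

$$\tilde f(x^\circ)\le\frac{\alpha^2\mathcal I_1}2-\alpha\beta-\frac1{2\gamma}+o(1)=-\frac{\beta^2}{2\mathcal I_1}-\frac1{2\gamma}+o(1).$$

On the complementary event, $\tilde f_\star\le\tilde f(0)=0$. Therefore

$$\mathbb E\tilde f_\star\le-\frac{\beta^2}{2\mathcal I_1}-\frac1{2\gamma}+o(1).\tag{13}$$

*The value reached by the method.* Put

$$\zeta:=\sqrt h\sum_{t\ge1}w(th)g_t,\qquad\xi:=B^*\zeta+h^{-1/2}g_0.$$

We use $\|Bx+\beta\zeta\|^2\ge0$ and Young's inequality $\frac1p\|x\|^p\ge\frac{k^2}2\|x\|^2-\frac{k^{2\gamma}}{2\gamma}$. For every $x$, they give

$$\tilde f(x)\ge-\frac{\beta^2}2\|\zeta\|^2-\beta\operatorname{Re}\langle\xi,x\rangle+\frac{k^2}2\|x\|^2-\frac{k^{2\gamma}}{2\gamma}.$$

Set $x=\hat x$ and take the conditional expectation given $\mathcal F$. Minimizing the resulting quadratic over $\hat x$ and averaging yields

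$$\mathbb E\tilde f(\hat x)\ge-\frac{\beta^2}2\Big(\|\zeta\|_{\mathbb E}^2+k^{-2}\|\mathbb E[\xi|\mathcal F]\|_{\mathbb E}^2\Big)-\frac{k^{2\gamma}}{2\gamma}.\tag{14}$$

By Lemma 4, $\|\zeta\|_{\mathbb E}^2=\|w\|^2+o(1)$. Since $S^*g_t=g_{t-1}$ and $w(0)=1$,

$$\xi=\sqrt h\sum_{t\ge0}\frac{w(th)-w(th+h)}h\,g_t+(I\otimes\hat a)\zeta=\sqrt h\sum_{t\ge1}(aw-w')(th)\,g_t+E,$$

where $\|E\|_{\mathbb E}\le\eta\|w\|+o(1)$ by Lemmas 4 and 9. We split the last sum at $t=N$.

- The part with $t\le N$ has $\|\cdot\|_{\mathbb E}$-norm $\|w'-aw\|_{L^2(0,\ell)}+o(1)$.
- The part with $t>N$ has conditional mean of norm $o(1)$. This is Corollary 7, applied to each of the $J$ coordinates of the continuous function $(aw-w')(\tau)\chi(\tau)$.

Hence the expression in parentheses in (14) is at most $\mathcal I_2+o(1)$. Subtracting (13) and using $\mathcal I_2<1/\mathcal I_1$, we obtain

$$\mathbb E[\tilde f(\hat x)-\tilde f_\star]\ge\frac{1-k^{2\gamma}}{2\gamma}-o(1).$$

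By (12),

$$\mathbb E[f(x_N)-f_\star]\ge\Big(\frac{(\ell/2)^{2\gamma}(1-k^{2\gamma})}{2\gamma}-o(1)\Big)\Big[\frac L{s^{2/p}N^2}\Big]^\gamma.$$

By (2), we can choose $k$ and $\ell$ so that the first fraction exceeds $(1-\varepsilon/2)c_p$. It remains to take $\delta$ small enough. ∎

**Theorem 11.** *After decreasing $\delta=\delta(p,\varepsilon)$, every method in Theorem 10 has an instance (1) with $\lambda_{\max}(A)=L$ on which*

$$\mathbb P\big\{f(x_N)-f_\star\ge(1-\varepsilon)\Delta_N\big\}\ge1-\varepsilon.$$

*Proof.* Run the Krylov subspace method alongside the given method. In one more round, evaluate both outputs and return the better one. This uses $N+1$ rounds and $Q+N+2\le4Q$ queries.

Let $X$ be the residual of the combined method, and put $\varepsilon':=\varepsilon^2/2$. For small $\delta$, Theorem 3 gives $X\le(1+\varepsilon')\Delta_N$ on every run. Theorem 10 gives a distribution with $\mathbb EX\ge(1-\varepsilon')\Delta_N$, because $\Delta_{N+1}/\Delta_N\to1$.

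Markov's inequality for $(1+\varepsilon')\Delta_N-X$ yields

$$\mathbb P\{X<(1-\varepsilon)\Delta_N\}\le\frac{2\varepsilon'}{\varepsilon+\varepsilon'}<\varepsilon.$$

So for at least one instance, this probability over the seed alone is below $\varepsilon$. Finally, $f(x_N)-f_\star\ge X$. ∎

**Corollary 12.** *For every $p>2$ there are $\delta_p,c_p'>0$ with the following property. For all $L,s>0$, $N\ge1$ and $Q\le\delta_pd$, every randomized method with $N$ rounds and $Q$ queries has an instance (1) on which its residual is at least $c_p'[L/(s^{2/p}N^2)]^\gamma$ with probability at least $1/2$.*

*Proof.* Take $\delta$ from Theorem 11 with $\varepsilon=1/2$, and put $N_0:=\lceil1/\delta\rceil$. If $N<N_0$, add dummy rounds until there are $N_0$. The claim follows with $\delta_p:=\delta/(1+N_0)$ and $c_p':=c_pN_0^{-2\gamma}/2$. ∎

## 4 Conclusions

Suppose that $N\to\infty$ and that a method makes $o(d)$ queries in total. Then the optimal worst-case residual on problem (1) is $(1+o(1))\Delta_N$, whether or not the method is randomized or parallel, and the Krylov subspace method attains it.

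On the other hand, one round of queries at the origin and the $d$ coordinate vectors determines $A$ and $b$. We leave open the optimal constant when the number of queries is a fixed fraction of $d$.
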